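\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\sat}{sat}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\tr}{^{\intercal}}

\title{Resilient Field Recovery at a Size-Independent Geometric Rate\\ on Networks of Polynomial Growth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies how quickly networked agents can recover their own parts of a large field when an adversary alters some of their measurements. We assume that the agents interested in each field component are connected, that network neighborhoods grow polynomially, and that the uncompromised measurements outweigh the compromised ones in the $\ell_1$ norm by a positive margin. The last condition is weaker than that of Chen, Kar, and Moura, who proved a polynomial rate, and it allows a constant fraction of the measurements to be compromised. We present an algorithm that, given bounds on local network parameters, the margin, and the field amplitude, converges geometrically at every agent. For fixed growth constants, its error bound halves every $O(\kappa\log\kappa)$ rounds, where $\kappa$ is a condition number inversely proportional to the margin. The bound does not otherwise depend on the size of the field, the network, or the attack, and no such bound can improve its exponent by more than a factor $O(\log\kappa)$. The damage done by an arbitrarily misbehaving region of the network decays exponentially with distance. A variant that uses no prior bounds also converges at a size-independent geometric rate, with a smaller exponent.
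\end{abstract}

\section{Introduction}\label{sec:intro}
Sensor networks that monitor traffic, power flows, or terrain observe fields far larger than any single device can store. A device typically needs only the part of the field around it, and it relies on its neighbors to supply missing measurements and to outvote falsified ones. A larger deployment has more compromised sensors. For such a system to scale, neither the time a device waits for an accurate estimate nor its protection against attacks should degrade when devices are added far away.

This paper asks for guarantees of this kind in the field recovery problem of Chen, Kar, and Moura~\cite{CKM}. Each agent holds one snapshot of linear measurements, some of them arbitrarily altered, and seeks a subset of the field's components. The main theorem of~\cite{CKM} shows that a saturated consensus+innovations algorithm has error $o(t^{-\tau_0})$ after $t$ rounds, for exponents $\tau_0<1$, under a spectral resilience condition. As we show below, that condition limits the \emph{total} number of compromised measurements to a constant when the sensing density is bounded. If it fails because of an attack in one region, the theorem gives no guarantee to any agent.

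We present an algorithm that saturates \emph{accumulated} innovations and disagreements at locally adapted thresholds. It needs only a positive $\ell_1$ margin, which follows from the condition of~\cite{CKM}. On networks of polynomial growth, and when tuned with bounds on local parameters, the margin, and the field amplitude, it converges geometrically with constants that do not depend on the size of the field (Theorem~\ref{thm:main}). It also confines the influence of Byzantine regions (Theorem~\ref{thm:contain}). For fixed growth constants, the decay exponents in time and in distance are optimal as functions of the condition number, up to one logarithmic factor (Theorem~\ref{thm:lower}). A variant without tuning converges geometrically under exactly the hypotheses of~\cite{CKM} (Theorem~\ref{thm:free}).

Earlier distributed methods for measurement attacks mostly have every agent estimate the whole unknown. This is so for the saturating estimator of~\cite{SAGE}, for reference~\cite{CDC}, which converges exponentially when fewer than $3/10$ of the agents are attacked, and for the state estimators of~\cite{LKS,MT}. Reference~\cite{SAFE} treats heterogeneous interests with noisy measurement streams and random links, which we do not consider, and obtains polynomial rates under the same spectral condition as~\cite{CKM}. The $\ell_1$ condition is not ours. It is the classical condition for least absolute deviation decoding~\cite{CT,FTD}, recently used for online estimation in~\cite{Roy}, and combinatorial decoders can succeed under weaker conditions~\cite{FTD,MT}.

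Geometric rates are known for related problems. The distributed subgradient method converges linearly near a sharp minimizer~\cite{CGS}, with each agent storing the whole variable and with a rate that depends on global mixing. For centralized problems that are sharp in $\ell_1$, reference~\cite{DW} halves the error in a number of iterations that is quadratic in the condition number and logarithmic in the dimension. Reference~\cite{CJS} gives exponentially convergent local reconstruction on graphs of polynomial growth, but it uses least squares and does not address attacks. To our knowledge, no earlier result gives a size-independent geometric rate for general coupled measurements under attack.

Our algorithm borrows several ideas. We enforce agreement by a total variation penalty, as in~\cite{BBJ}, and we use restarts to exploit sharpness, as in~\cite{RBA,DW}. The inner iteration is built on Sherman's area-convex regularizer~\cite{Sherman}, in the form used in~\cite{JST,JT}, combined with optimistic updates~\cite{RS} and unnormalized exponentiated gradients~\cite{KW}. The methods of~\cite{Sherman,JST,JT} normalize over all coordinates and pay the logarithm of the dimension. Our iteration uses one exchange between neighbors per step, and our analysis replaces the dimension by the volume of a neighborhood. The goal of containing Byzantine faults in space comes from~\cite{NA}.

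Section~\ref{sec:background} sets up the model and compares the resilience conditions. Section~\ref{sec:algorithm} gives the algorithm and the main results, and Section~\ref{sec:analysis} gives the analysis. Section~\ref{sec:examples} contains examples, including those that prove the lower bounds, and Section~\ref{sec:conclusion} concludes.

\textit{Notation}: Products, quotients, inequalities, and scalar functions of vectors act entrywise, and $|K|$ is the entrywise absolute value of a matrix $K$. The submatrix $K_{\cA}$ consists of the rows in $\cA$, and $K_{\cA^c}$ consists of the remaining rows. The map $\sat_c$ projects each entry onto $[-c,c]$. The set $\cB(n,r)$ contains the agents within $r$ hops of agent $n$. We take $0\ln 0=0$.

\section{Background}\label{sec:background}
We use the model of~\cite{CKM}. There are $N$ agents, a field $\theta^*\in\mathbb{R}^M$, and $P$ scalar measurements
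\begin{equation}
y^{(p)}=h_p\tr\theta^*+a^{(p)},\qquad \|h_p\|_2=1 .
\end{equation}
Each measurement belongs to one agent, and agent $n$ holds $P_n\ge0$ of them. The matrix $\cH$ has rows $h_p\tr$. The compromised set $\cA=\{p: a^{(p)}\neq0\}$ is unknown, and $\cN$ is its complement. The attack values are arbitrary and do not change over time.

Agent $n$ seeks the restriction $\theta^*_{\cI_n}$ of the field to its interest set $\cI_n\subseteq\{1,\dots,M\}$, which contains the support of each of its measurement vectors. The agents exchange real numbers in synchronous rounds over a fixed undirected graph $G$, and they know their neighbors' interest sets. Throughout the paper, each set $\cJ_m=\{n: m\in\cI_n\}$ is nonempty and induces a connected subgraph $G_m$.

Our bounds involve the maximum degree $d$ of $G$ and the local quantities
\begin{equation}
J=\max_m|\cJ_m|,\qquad \Lambda=\max_m\sum_{p=1}^P\big|[h_p]_m\big|,\qquad V(r)=\max_n\sum_{l\in\cB(n,r)}|\cI_l| .
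\end{equation}
Thus $\Lambda$ measures the sensing density, and $V(r)$ counts the estimates kept in a neighborhood of radius $r$. The network has \emph{polynomial growth} with constants $V_0\ge1$ and $D\in\{1,2,\dots\}$ if
\begin{equation}\label{eq:growth}
V(r)\le V_0(r+1)^D\qquad\text{for all } r\ge0 .
\end{equation}
Planar deployments with bounded agent density, radio range, and interest sets satisfy~\eqref{eq:growth} with $D=2$ and with $V_0$ independent of their extent. Every finite network satisfies~\eqref{eq:growth} with $D=1$ and $V_0=S$, where $S=\sum_n|\cI_n|$.

We measure resilience by the \emph{margin}
\begin{equation}\label{eq:margin}
\mu(\cA)=\min_{\|v\|_1=1}\big(\|\cH_{\cA^c}v\|_1-\|\cH_{\cA}v\|_1\big).
\end{equation}
Given $0<\mu\le\mu(\cA)$, the \emph{condition number} is
\begin{equation}
\kappa=(d+1)J\Lambda/\mu .
\end{equation}
Since $\mu(\cA)\le\Lambda$, we have $\kappa\ge1$. The condition in~\cite{CKM} is instead
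\begin{equation}\label{eq:old}
\sigma:=\lambda_{\min}(\cG_{\cN})-\Delta_{\cA}>0,\qquad \cG_{\cN}=\cH_{\cN}\tr\cH_{\cN},\qquad \Delta_{\cA}=\max_{\|v\|_\infty\le1}\|\cH_{\cA}\tr v\|_2 .
\end{equation}

\begin{proposition}\label{prop:compare}
If~\eqref{eq:old} holds, then $|\cA|<\Lambda^2$ and $\mu(\cA)>0$. Under~\eqref{eq:growth}, the margin has a positive lower bound that depends only on $\sigma,J,\Lambda,V_0,D$.
\end{proposition}

The proof is in the appendix. In contrast with~\eqref{eq:old}, a fixed margin and a fixed $\Lambda$ are compatible with $|\cA|=P/3$ on fields of any size (Section~\ref{sec:examples}).

\section{Local Resilient Field Recovery}\label{sec:algorithm}
This section describes the algorithm and then states its guarantees.

\subsection{Algorithm Description}
Agent $n$ keeps an estimate $x_n(t)$ with entries $x_{n,m}(t)$, $m\in\cI_n$, starting from $x_n(0)=0$. Let $\mathbf{x}(t)\in\mathbb{R}^S$ stack these estimates. The hyperparameters are weights $\alpha,\beta>0$, an integer epoch length $T\ge1$, and scales $W\ge1$ and $\Gamma>0$. We fix $\eta=1/16$.

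Define a matrix $K$ with $S$ columns, and a vector $c$, using two kinds of rows.
\begin{itemize}
\item For each measurement $p$, held by agent $n$, an \emph{innovation row} maps $\mathbf{x}$ to $\alpha\sum_{m\in\cI_n}[h_p]_m x_{n,m}$. Its entry of $c$ is $\alpha y^{(p)}$.
\item For each edge $\{n,l\}$ and each $m\in\cI_n\cap\cI_l$, a \emph{consensus row} maps $\mathbf{x}$ to $\beta(x_{n,m}-x_{l,m})$. Its entry of $c$ is $0$.
\end{itemize}
We identify $\cA$ with the corresponding innovation rows. The orientation of a consensus row does not affect the estimates.

Epoch $k=0,1,\dots$ lasts $T$ rounds and uses $\gamma=\gamma_k=\Gamma2^{-k}$. It computes a correction to $\mathbf{x}(kT)$ from the residual $b=c-K\mathbf{x}(kT)$. The vectors $\xi_i,z_i,w_i$ below are indexed by columns of $K$, and $q_i,u_i$ are indexed by rows. Each agent stores the entries for its own columns and for the rows that involve them. Every epoch starts from $\xi_0=0$ and $q_0=u_0=u_{-1}=0$, and it repeats Steps 1--3 for $i=1,\dots,T$.

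\medskip
\noindent\textbf{Step 1 -- Trial Correction}: Each agent computes its entries of
\begin{equation}\label{eq:primal}
\begin{aligned}
\xi_i&=\xi_{i-1}+\eta K\tr(2u_{i-1}-u_{i-2}),\\
z_i&=\gamma\exp\big(-\tfrac{\eta}{2}|K|\tr u_{i-1}^2\big)\sinh\xi_i,\\
w_i&=\gamma\exp\big(-\tfrac{\eta}{2}|K|\tr u_{i-1}^2\big)\cosh\xi_i .
\end{aligned}
\end{equation}

\noindent\textbf{Step 2 -- Communication}: Each agent broadcasts its entries of $\mathbf{x}(kT)+z_i$ and of $w_i$ to its neighbors. A receiver replaces a missing or invalid message, such as one with a nonpositive entry of $w_i$, by a vector of ones.

\medskip
\noindent\textbf{Step 3 -- Accumulation and Saturation}: Each agent computes its entries of
\begin{equation}\label{eq:dual}
q_i=q_{i-1}+b-Kz_i,\qquad u_i=\sat_1\!\Big(\frac{q_i}{|K|w_i}\Big).
\end{equation}
The received messages suffice for this step because $b-Kz_i=c-K(\mathbf{x}(kT)+z_i)$.

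\medskip
\noindent\textbf{Step 4 -- State Update}: The estimates change only at the end of the epoch, when
\begin{equation}\label{eq:update}
\mathbf{x}((k+1)T)=\mathbf{x}(kT)+\sat_{W\gamma_k}(\bar z),\qquad \bar z=\frac1T\sum_{i=1}^T z_i .
\end{equation}

Agent $n$ broadcasts $2|\cI_n|$ numbers per round, twice as many as in~\cite{CKM}, and keeps $O((d+1)|\cI_n|+P_n)$ working variables. The threshold $|K|w_i$ differs from row to row. It can grow exponentially where a large correction is needed while staying small elsewhere.

We call $(\alpha,\beta,T,W)$ \emph{admissible for $\mu$} if, with $\kappa_\alpha=J/(\alpha\mu)$,
\begin{equation}\label{eq:admissible}
\alpha\Lambda\le\beta\le\frac1{d+1},\qquad W\ge\sum_{s=0}^\infty2^{-s}V(sT),\qquad T\ge128\,\kappa_\alpha\ln(6W).
\end{equation}
Upper bounds on $d,J,\Lambda,V$ suffice to verify~\eqref{eq:admissible}. The largest allowed weights are $\beta=1/(d+1)$ and $\alpha=\beta/\Lambda$, and they give $\kappa_\alpha=\kappa$. We have not optimized the numerical constants.

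\subsection{Main Results: Algorithm Performance}
\begin{theorem}\label{thm:main}
Let $0<\mu\le\mu(\cA)$, let $(\alpha,\beta,T,W)$ be admissible for $\mu$, and let $\Gamma\ge\|\theta^*\|_\infty$. Then, for every agent $n$ and every $t\ge0$,
\begin{equation}\label{eq:main}
\|x_n(t)-\theta^*_{\cI_n}\|_1\le W\,\Gamma\,2^{-\lfloor t/T\rfloor}.
\end{equation}
Under polynomial growth~\eqref{eq:growth}, the largest allowed weights are admissible together with
\begin{equation}\label{eq:choice}
T=\big\lceil4000\,D\kappa\ln(2D\kappa V_0)\big\rceil,\qquad W=2V_0(2DT)^D .
\end{equation}
On an arbitrary network, they are admissible together with $T=\lceil128\kappa\ln(12S)\rceil$ and $W=2S$.
\end{theorem}

With the choice~\eqref{eq:choice}, the time at which all agents reach accuracy $\varepsilon\Gamma$ is bounded in terms of $\kappa,V_0,D$, and $\varepsilon$ alone. The numbers $M$, $N$, and $|\cA|$, the attack values, and the spectral gap of $G$ do not appear.

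The next theorem requires a margin only against the attacks near a given agent. It also allows bounded noise.

\begin{theorem}\label{thm:contain}
Fix an agent $n$, an integer $R\ge0$, and $\nu\ge0$. Suppose that the agents in $\cB(n,R)$ follow the algorithm, and that their measurements satisfy $|a^{(p)}|\le\nu$ outside a subset $\cA_R$ of these measurements. All other agents may hold arbitrary measurement values and send arbitrary messages. Let $0<\mu\le\mu(\cA_R)$, let $(\alpha,\beta,T,W)$ be admissible for $\mu$, and let $\Gamma\ge\|\theta^*\|_\infty$. Then, for every $t\ge0$,
\begin{equation}\label{eq:contain}
\|x_n(t)-\theta^*_{\cI_n}\|_\infty\le3W\max\Big\{\Gamma\,2^{-\lfloor\min(t,R)/T\rfloor},\;16\kappa_\alpha\nu\Big\}.
\end{equation}
\end{theorem}

In $\mu(\cA_R)$, every measurement held outside $\cB(n,R)$ counts as uncompromised, whatever its actual value. The algorithm uses neither $R$ nor $\nu$. So, in the absence of noise, a region that the adversary controls completely causes an error that decays exponentially with the distance from that region, however long the algorithm runs.

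The algorithm of~\cite{CKM} needs no prior bounds. Size-independent geometric convergence does not need them either.

\begin{theorem}\label{thm:free}
There is a single algorithm, with the same message sizes and no hyperparameters, that has the following property. If $0<\mu\le\mu(\cA)$ and~\eqref{eq:growth} holds, then its estimates $\hat x_n(t)$ satisfy
\begin{equation}
\|\hat x_n(t)-\theta^*_{\cI_n}\|_\infty\le C_1\exp(-t/C_2)
\end{equation}
for all $n$ and all $t\ge C_1+4\log_2^2(1+\|\theta^*\|_\infty)$. The constants $C_1,C_2>0$ depend only on $d,J,\Lambda,\mu,V_0,D$.
\end{theorem}

Every finite network satisfies~\eqref{eq:growth} for some constants. Hence, by Proposition~\ref{prop:compare}, Theorem~\ref{thm:free} gives a geometric rate on every instance covered by the main theorem of~\cite{CKM}. We do not claim containment or a nearly optimal exponent for this variant.

Finally, we bound what any algorithm can achieve.

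\begin{theorem}\label{thm:lower}
Let $R\ge0$ be an integer and let $\Gamma>0$. The following statements hold for all deterministic algorithms, even with unlimited messages and full knowledge of $G$, $\cH$, and the interest sets.
\begin{enumerate}
\item[(a)] For every integer $J\ge2$ and real $\chi\ge2$, there is a path network with $\max_m|\cJ_m|=J$, $\Lambda\le4$, and $V(r)\le4(r+1)$, and there are two instances on it with $\|\theta^*\|_\infty\le\Gamma$ and $\mu(\cA)\ge1/(2\chi)$, with this property: at each time $t\le R$, the first agent has error at least $\Gamma\,16^{-R/(J\chi)}$ in one of the instances. If one more measurement, held more than $R$ hops from that agent, is compromised, the same holds at every time $t$.
\item[(b)] There is a tree network with $\kappa\le30$, and there are two attack-free instances on it with $\|\theta^*\|_\infty=\Gamma$, such that at each time $t\le R$ the root has error at least $\Gamma$ in one of them.
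\end{enumerate}
\end{theorem}

The instances in (a) have $V_0=4$, $D=1$, and $\kappa\le\bar\kappa:=24J\chi$, and $R$ is arbitrary. A size-independent bound for this class therefore cannot decay with an exponent larger than $O(1/\bar\kappa)$, per round or per hop. Theorems~\ref{thm:main} and~\ref{thm:contain} attain $\Omega(1/(\bar\kappa\log\bar\kappa))$. Part (b) shows that, without a restriction on growth, bounded $\kappa$ gives no size-independent rate at all.

\section{Performance Analysis}\label{sec:analysis}
The analysis has three steps, stated as lemmas and proved in the appendix. We first transfer the margin from $\cH$ to $K$. We then bound the $\ell_1$ residual left by one epoch. Last, we apply this bound to a truncated network, which controls the error in each neighborhood.

\begin{lemma}\label{lem:lift}
If $\alpha\Lambda\le\beta\le1/(d+1)$ and $0<\mu\le\mu(\cA)$, then every column of $K$ has $\ell_1$ norm at most $1$, and
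\begin{equation}\label{eq:lift}
\|K_{\cA^c}v\|_1-\|K_{\cA}v\|_1\ge\|v\|_1/\kappa_\alpha\qquad\text{for all }v\in\mathbb{R}^S .
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:epoch}
Let $K$ be any matrix without zero rows whose columns have $\ell_1$ norm at most $1$. Let $b=Ke+a$ for any vectors $e$ and $a$, and let $\gamma>0$. Then $T$ iterations of~\eqref{eq:primal}--\eqref{eq:dual} give
\begin{equation}\label{eq:epoch}
\|b-K\bar z\|_1-\|a\|_1\le\frac{16}{T}\sum_j\Big(\gamma+|e_j|\ln\frac{2|e_j|}{\gamma}\Big),
\end{equation}
where $j$ ranges over the columns of $K$.
\end{lemma}

The right side of~\eqref{eq:epoch} grows with the network. An epoch, however, carries information at most $T$ hops, so distant columns can be discarded. To state the consequence, define
\[
E_k(n,r)=\sum_{l\in\cB(n,r)}\|x_l(kT)-\theta^*_{\cI_l}\|_1 .
\]
We treat noise at the same time. In the next lemma and in~\eqref{eq:invariant}, all agents follow the algorithm, and $\cA$ is any set such that $|a^{(p)}|\le\nu$ for $p\notin\cA$.

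\begin{lemma}\label{lem:local}
Assume the hypotheses of Lemma~\ref{lem:lift}, and suppose that $\|x_l(kT)-\theta^*_{\cI_l}\|_\infty\le W\gamma_k$ for all $l$. Then, for all $n$ and all integers $r\ge0$,
\begin{equation}\label{eq:local}
E_{k+1}(n,r)\le\frac{16\kappa_\alpha}{T}\Big(\gamma_kV(r+T)+\ln(2W)E_k(n,r+T)\Big)+2\kappa_\alpha\nu V(r+T).
\end{equation}
\end{lemma}

Lemma~\ref{lem:local} bounds the new error in a neighborhood by the old error in a larger one. A weighted sum over radii closes this recursion.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $k_1$ be the least $k$ with $\gamma_k<16\kappa_\alpha\nu$, where $k_1=\infty$ if $\nu=0$. We claim that
\begin{equation}\label{eq:invariant}
F_k(n):=\sum_{s=0}^\infty2^{-s}E_k(n,sT)\le W\gamma_k\qquad\text{for all $n$ and all $k\le k_1$}.
\end{equation}
For $k=0$, this follows from $E_0(n,r)\le\Gamma V(r)$ and~\eqref{eq:admissible}. Suppose that it holds for some $k<k_1$. Since $E_k(l,0)\le F_k(l)$ for every $l$, Lemma~\ref{lem:local} applies. Take $r=sT$ in~\eqref{eq:local}, multiply by $2^{-s}$, and sum over $s$. Shifting the index costs a factor of $2$, so
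\[
F_{k+1}(n)\le\frac{32\kappa_\alpha}{T}\big(1+\ln(2W)\big)W\gamma_k+4\kappa_\alpha\nu W\le\frac{W\gamma_k}{4}+\frac{W\gamma_k}{4}=W\gamma_{k+1}.
\]
Here we used $1+\ln(2W)\le\ln(6W)$, condition~\eqref{eq:admissible}, and $k<k_1$. This proves~\eqref{eq:invariant}. For $\nu=0$, its $s=0$ term gives~\eqref{eq:main}.

It remains to check~\eqref{eq:choice}. Under~\eqref{eq:growth},
\begin{equation}\label{eq:volume}
\sum_{s\ge0}2^{-s}V(sT)\le V_0T^DD!\sum_{s\ge0}\binom{s+D}{D}2^{-s}=V_0T^DD!\,2^{D+1}\le2V_0(2DT)^D .
\end{equation}
Put $X=2D\kappa V_0\ge2$. Then $T\le2^{12}D\kappa\ln X$, so $2DT\le X^{15}$. Also $12V_0\le X^4$. Hence $\ln(6W)\le19D\ln X$, and the last condition in~\eqref{eq:admissible} holds because $128\cdot19<4000$. The choice for arbitrary networks follows from $V(r)\le S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:contain}]
Consider a reference execution in which all agents follow the algorithm, the measurements in $\cB(n,R)$ are unchanged, and all other measurements are exact. It satisfies~\eqref{eq:invariant} with $\cA=\cA_R$. By induction on $t'\le R$, the agents in $\cB(n,R-t')$ hold the same variables in both executions after $t'$ rounds.

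Let $k_0=\min\{\lfloor\min(t,R)/T\rfloor,k_1\}$. Since $k_0T\le R$, the actual error of agent $n$ at time $k_0T\le t$ is at most $W\gamma_{k_0}$. By~\eqref{eq:update}, whatever messages arrive afterwards, each entry of $x_n$ moves by at most $\sum_{k\ge k_0}W\gamma_k=2W\gamma_{k_0}$. The error in each entry at time $t$ is thus at most $3W\gamma_{k_0}$, which gives~\eqref{eq:contain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
We try increasingly conservative hyperparameters and reconcile the results through their error bounds, in the spirit of Lepski's method~\cite{Lepski}. For $j\ge1$ and $\omega=2^j$, let
\[
(\alpha_j,\beta_j,T_j,W_j)=(\omega^{-2},\,\omega^{-1},\,\omega^4,\,2^\omega).
\]
By~\eqref{eq:volume} and $\ln(6\cdot2^\omega)\le2\omega$, this tuple is admissible when $\omega\ge\max\{\Lambda,d+1,256J/\mu\}$ and $2^\omega\ge2V_0(2D\omega^4)^D$. It is therefore admissible for all $j\ge j_0$, where $j_0$ depends only on $d,J,\Lambda,\mu,V_0,D$.

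Phase $s=1,2,\dots$ lasts $2^s$ rounds and uses $\Gamma_s=2^{\sqrt{2^s}}$. Each agent starts the phase with a candidate estimate equal to zero. For $j=1,\dots,s$, in this order, the agents run the algorithm of Section~\ref{sec:algorithm} from zero with the $j$th tuple for $k_{s,j}=\lfloor2^s/(2j^2T_j)\rfloor$ epochs. Each agent then projects its candidate onto the box centered at the result of that run with half-width $\varepsilon_{s,j}=W_j\Gamma_s2^{-k_{s,j}}$. The runs fit in the phase because $\sum_j1/(2j^2)<1$. The output $\hat x_n(t)$ is the final candidate of the last completed phase, or zero if there is none.

Suppose that $s\ge j_0$ and $\Gamma_s\ge\|\theta^*\|_\infty$. By Theorem~\ref{thm:main}, every box with $j\ge j_0$ contains $\theta^*_{\cI_n}$. After projection $j_0$, each entry of the candidate has error at most $2\varepsilon_{s,j_0}$, and the later projections cannot increase this error. At time $t\ge2$, the last completed phase satisfies $t/4<2^s\le t$. Hence, for $t\ge4\max\{2^{j_0},\log_2^2(1+\|\theta^*\|_\infty)\}$,
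\[
\|\hat x_n(t)-\theta^*_{\cI_n}\|_\infty\le4W_{j_0}\,2^{\sqrt t-t/(8j_0^2T_{j_0})}.
\]
Absorbing the term $\sqrt t$ into the constants proves the theorem.
\end{proof}

\section{Examples}\label{sec:examples}
We give three analytical examples. The first separates the two resilience conditions, and the other two prove Theorem~\ref{thm:lower}.

\medskip
\noindent\textbf{A constant fraction of attacks.} Take any measurement matrix $\cH_0$ with $\mu_0\|v\|_1\le\|\cH_0v\|_1\le\Lambda_0\|v\|_1$ for all $v$, where $\mu_0>0$. Install three sensors for each row, and let the adversary compromise one of each three. Then $|\cA|=P/3$, $\mu(\cA)\ge\mu_0$, and $\Lambda\le3\Lambda_0$, so Theorem~\ref{thm:main} applies. By Proposition~\ref{prop:compare}, condition~\eqref{eq:old} fails as soon as $\cH_0$ has $9\Lambda_0^2$ rows.

\medskip
\noindent\textbf{A path (proof of Theorem~\ref{thm:lower}(a)).} Let $\rho=1-1/\chi$ and $M=\lfloor R/(J-1)\rfloor+1$. Place agents $0,\dots,M(J-1)$ on a path, with $\cJ_m=\{(m-1)(J-1),\dots,m(J-1)\}$. For a field $v$, agent $m(J-1)$ measures $(v_m-\rho v_{m+1})/\sqrt{1+\rho^2}$ if $1\le m<M$, and it measures $v_M$ if $m=M$. In addition, agent $(m-1)(J-1)$ has a pair of sensors that each read $v_m$. Then $\Lambda\le4$ and $V(r)\le2(2r+1)$.

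Let one sensor of each pair be compromised. The pairs cancel in~\eqref{eq:margin}, and the remaining rows contribute at least
\[
\frac1{\sqrt2}\Big(\sum_{m<M}\big(|v_m|-\rho|v_{m+1}|\big)+|v_M|\Big)\ge\frac{\|v\|_1}{2\chi}.
\]
Consider the fields $\theta$ and $-\theta$, where $\theta_m=\Gamma\rho^{M-m}$. In both cases the adversary can make the $m$th pair read $(\theta_m,-\theta_m)$ by compromising one of its sensors. All difference measurements vanish. The two instances thus differ only in the measurement of agent $M(J-1)>R$, and agent $0$ has the same output in both at every time $t\le R$. In one of them, its error on the first component is at least
\[
\theta_1=\Gamma\rho^{M-1}\ge\Gamma\,4^{-R/((J-1)\chi)}\ge\Gamma\,16^{-R/(J\chi)},
\]
where we used $\rho^\chi\ge1/4$. If the adversary also sets the last agent's measurement to zero, the two instances are indistinguishable at all times.\qed

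\medskip
\noindent\textbf{A tree (proof of Theorem~\ref{thm:lower}(b)).} Take a complete binary tree of depth $R+1$, with one agent and one component at each vertex. Each agent is interested in its own component and in those of its children. A leaf $m$ measures $v_m$. An internal vertex $m$ with children $m',m''$ measures $\sqrt{2/3}\,(v_m-v_{m'}/2-v_{m''}/2)$. The triangle inequality gives $\|\cH v\|_1\ge\frac12\sqrt{2/3}\,\|v\|_1\ge0.4\|v\|_1$. Since $d\le3$, $J=2$, and $\Lambda\le1.5$, we have $\kappa\le30$. The constant fields $\Gamma$ and $-\Gamma$ give the same measurements except at the leaves, so the root cannot distinguish them within $R$ rounds.\qed

\section{Conclusion}\label{sec:conclusion}
Under a positive $\ell_1$ margin and polynomial growth, resilient field recovery is a local task. Suitably tuned agents recover their components at a geometric rate that does not depend on the size of the field, and distant failures affect them by exponentially small amounts. For fixed growth constants, a factor $O(\log\kappa)$ separates our exponents from the lower bound. We leave open whether this factor can be removed with messages of the same size, and whether the results extend to attack values or links that change over time.

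\begin{thebibliography}{99}
\bibitem{CKM} Y. Chen, S. Kar, and J. M. F. Moura, ``Resilient distributed recovery of large fields,'' arXiv:1910.08841, 2019.
\bibitem{SAGE} Y. Chen, S. Kar, and J. M. F. Moura, ``Resilient distributed parameter estimation with heterogeneous data,'' \emph{IEEE Trans. Signal Process.}, 2019.
\bibitem{CDC} Y. Chen, S. Kar, and J. M. F. Moura, ``Resilient distributed estimation: Exponential convergence under sensor attacks,'' in \emph{Proc. IEEE CDC}, 2018.
\bibitem{LKS} J. G. Lee, J. Kim, and H. Shim, ``Fully distributed resilient state estimation based on distributed median solver,'' \emph{IEEE Trans. Autom. Control}, 2020.
\bibitem{MT} Y. Mao and P. Tabuada, ``Decentralized secure state-tracking in multi-agent systems,'' arXiv:2109.08264, 2021.
\bibitem{SAFE} Y. Chen, S. Kar, and J. M. F. Moura, ``Resilient distributed field estimation,'' arXiv:1904.08787, 2019.
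\bibitem{CT} E. J. Cand\`es and T. Tao, ``Decoding by linear programming,'' \emph{IEEE Trans. Inf. Theory}, 2005.
\bibitem{FTD} H. Fawzi, P. Tabuada, and S. Diggavi, ``Secure estimation and control for cyber-physical systems under adversarial attacks,'' \emph{IEEE Trans. Autom. Control}, 2014.
\bibitem{Roy} N. Roy, V. Halder, G. Thoppe, A. Reiffers-Masson, M. Dhanakshirur, Naman, and A. Azor, ``Tight convergence rates for online distributed linear estimation with adversarial measurements,'' arXiv:2604.06282, 2026.
\bibitem{CGS} S. Chen, A. Garcia, and S. Shahrampour, ``On distributed non-convex optimization: Projected subgradient method for weakly convex problems in networks,'' arXiv:2004.13233, 2020.
\bibitem{DW} L. Ding and A. L. Wang, ``Sharpness and well-conditioning of nonsmooth convex formulations in statistical signal recovery,'' arXiv:2307.06873, 2023.
\bibitem{CJS} C. Cheng, Y. Jiang, and Q. Sun, ``Spatially distributed sampling and reconstruction,'' arXiv:1511.08541, 2015.
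\bibitem{BBJ} W. Ben-Ameur, P. Bianchi, and J. Jakubowicz, ``Robust distributed consensus using total variation,'' \emph{IEEE Trans. Autom. Control}, 2016.
\bibitem{RBA} V. Roulet, N. Boumal, and A. d'Aspremont, ``Computational complexity versus statistical performance on sparse recovery problems,'' arXiv:1506.03295, 2015.
\bibitem{Sherman} J. Sherman, ``Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow,'' in \emph{Proc. ACM STOC}, 2017.
\bibitem{JST} A. Jambulapati, A. Sidford, and K. Tian, ``A direct $\tilde O(1/\epsilon)$ iteration parallel algorithm for optimal transport,'' in \emph{Proc. NeurIPS}, 2019.
\bibitem{JT} A. Jambulapati and K. Tian, ``Revisiting area convexity: Faster box-simplex games and spectrahedral generalizations,'' arXiv:2303.15627, 2023.
\bibitem{RS} A. Rakhlin and K. Sridharan, ``Optimization, learning, and games with predictable sequences,'' in \emph{Proc. NeurIPS}, 2013.
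\bibitem{KW} J. Kivinen and M. K. Warmuth, ``Exponentiated gradient versus gradient descent for linear predictors,'' \emph{Inf. Comput.}, 1997.
\bibitem{NA} M. Nesterenko and A. Arora, ``Tolerance to unbounded Byzantine faults,'' in \emph{Proc. IEEE SRDS}, 2002.
\bibitem{Lepski} O. V. Lepski, ``On a problem of adaptive estimation in Gaussian white noise,'' \emph{Theory Probab. Appl.}, vol.~35, 1990.
\bibitem{DMS} S. Demko, W. F. Moss, and P. W. Smith, ``Decay rates for inverses of band matrices,'' \emph{Math. Comp.}, 1984.
\end{thebibliography}

\appendix
\section{Proofs of Lemmas 1--3 and Proposition 1}

\subsection{Proof of Lemma~\ref{lem:lift}}
\begin{proof}
Each column of $K$ has $\ell_1$ norm at most $\alpha\Lambda+\beta d\le1$. Let $v=(v_{n,m})\in\mathbb{R}^S$. For each $m$, let $\bar v_m$ be an entry of largest magnitude among $v_{n,m}$, $n\in\cJ_m$. Then $\|v\|_1\le J\|\bar v\|_1$. Let $\tau_m$ be the sum of $|v_{n,m}-v_{l,m}|$ over the edges $\{n,l\}$ of $G_m$. Since $G_m$ is connected, $|v_{n,m}-\bar v_m|\le\tau_m$ for all $n\in\cJ_m$. Summing over the innovation rows gives
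\[
\sum_{p=1}^P\big|[Kv]_p-\alpha h_p\tr\bar v\big|\le\alpha\Lambda\sum_m\tau_m .
\]
The consensus rows lie in $\cA^c$ and contribute $\beta\sum_m\tau_m$ to $\|K_{\cA^c}v\|_1$. Therefore
\[
\|K_{\cA^c}v\|_1-\|K_{\cA}v\|_1\ge\alpha\mu\|\bar v\|_1+(\beta-\alpha\Lambda)\sum_m\tau_m\ge\frac{\alpha\mu}{J}\|v\|_1 .\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:epoch}}
\begin{proof}
We write $z_i$ as a difference of positive vectors. Define
\[
A=[\,K\;\;{-K}\,],\qquad \zeta_i=\frac12\begin{bmatrix}w_i+z_i\\ w_i-z_i\end{bmatrix},\qquad f_i=\tfrac12|A|\tr u_i^2,\qquad \delta_i=u_i-u_{i-1}.
\]
All entries of $\zeta_1$ equal $\gamma/2$, and we set $\zeta_0=\zeta_1$. For $i\ge1$ we have $A\zeta_i=Kz_i$, $|A|\zeta_i=|K|w_i$, and $\|\zeta_i\|_1=\|w_i\|_1$. By~\eqref{eq:primal},
\begin{equation}\label{eq:ratio}
\ln(\zeta_i/\zeta_{i-1})=\eta\big(A\tr(u_{i-1}+\delta_{i-1})-f_{i-1}+f_{i-2}\big),\qquad i\ge1 .
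\end{equation}
The columns of $A$ have $\ell_1$ norm at most $1$, and $|u_i|\le1$. Hence $0\le f_i\le1/2$, and every entry of~\eqref{eq:ratio} has magnitude at most $7\eta/2$.

\emph{A potential function.} For $i\ge0$, the vector $u_i$ maximizes the concave quadratic
\[
\psi_i(u)=u\tr q_i-\tfrac12(|A|\zeta_i)\tr u^2
\]
over $\|u\|_\infty\le1$. Put $U_i=\zeta_{i-1}\tr|A|\tr\delta_i^2$ for $i\ge1$, and $U_0=0$. The optimality of $u_{i-1}$ gives $\psi_{i-1}(u_{i-1})\ge\psi_{i-1}(u_i)+U_i/2$. Thus
\begin{equation}\label{eq:dualstep}
\psi_i(u_i)-\psi_{i-1}(u_{i-1})\le u_i\tr(b-A\zeta_i)-f_i\tr(\zeta_i-\zeta_{i-1})-U_i/2 .
\end{equation}
Let $\mathrm{KL}_i$ be the sum of the entries of $\zeta_i\ln(\zeta_i/\zeta_{i-1})-\zeta_i+\zeta_{i-1}$. By~\eqref{eq:ratio},
\begin{equation}\label{eq:primalstep}
\frac{\|\zeta_i\|_1-\|\zeta_{i-1}\|_1}{\eta}=\zeta_i\tr\big(A\tr(u_{i-1}+\delta_{i-1})-f_{i-1}+f_{i-2}\big)-\frac{\mathrm{KL}_i}{\eta}.
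\end{equation}
Define
\[
\Phi_i=\psi_i(u_i)+\frac{\|\zeta_i\|_1}{\eta}+\zeta_i\tr(A\tr\delta_i+f_{i-1}),\qquad g_i=A\tr\delta_{i-1}-f_i+f_{i-2}.
\]
Adding~\eqref{eq:dualstep}, \eqref{eq:primalstep}, and the increment of the last term of $\Phi_i$, we obtain
\begin{equation}\label{eq:potential}
\Phi_i-\Phi_{i-1}\le u_i\tr b+(\zeta_i-\zeta_{i-1})\tr g_i-\frac{\mathrm{KL}_i}{\eta}-\frac{U_i}{2}.
\end{equation}

\emph{The cross term.} Since $|f_i-f_{i-1}|\le|A|\tr|\delta_i|$, we have $|g_i|\le|A|\tr(|\delta_i|+2|\delta_{i-1}|)$. The Cauchy--Schwarz inequality and the bound on the columns give
\[
g_i^2\le|A|\tr\big(3\delta_i^2+6\delta_{i-1}^2\big).
\]
By Taylor's theorem, $x\ln(x/x')-x+x'\ge(x-x')^2/(2\max(x,x'))$ for $x,x'>0$. By~\eqref{eq:ratio}, the vector $\max(\zeta_i,\zeta_{i-1})$ is at most $\exp(7\eta)\zeta_{i-1}$ and, for $i\ge2$, at most $\exp(7\eta)\zeta_{i-2}$. Completing the square in each entry, and using $\delta_0=0$ when $i=1$, yields
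\[
(\zeta_i-\zeta_{i-1})\tr g_i-\frac{\mathrm{KL}_i}{\eta}\le\frac\eta2\max(\zeta_i,\zeta_{i-1})\tr g_i^2\le\frac\eta2\exp(7\eta)\,(3U_i+6U_{i-1}).
\]
For $\eta=1/16$ we have $9\eta\exp(7\eta)<0.88$. When we sum~\eqref{eq:potential} over $i=1,\dots,T$, each $U_i$ therefore has a negative coefficient, and
\begin{equation}\label{eq:telescoped}
\Phi_T\le\Phi_0+\sum_{i=1}^Tu_i\tr b,\qquad \Phi_0=\sum_j16\gamma .
\end{equation}

\emph{The two sides of~\eqref{eq:telescoped}.} Write $s_j=|[\xi_T]_j|$. Evaluating $\psi_T$ at the sign vector of $q_T$ gives $\psi_T(u_T)\ge\|q_T\|_1-\|\zeta_T\|_1/2$. The last term of $\Phi_T$ is at least $-2\|\zeta_T\|_1$. Since $[w_T]_j\ge\frac\gamma2\exp(s_j-1/32)$,
\[
\Phi_T\ge\|q_T\|_1+13.5\,\|w_T\|_1\ge\|q_T\|_1+6\gamma\sum_j\exp(s_j).
\]
Next, summing the recursion for $\xi_i$ gives $K\tr\sum_{i=1}^Tu_i=\xi_T/\eta+K\tr\delta_T$. Because $b=Ke+a$,
\[
\sum_{i=1}^Tu_i\tr b\le T\|a\|_1+\sum_j|e_j|(16s_j+2).
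\]
Substituting both bounds into~\eqref{eq:telescoped} gives
\[
\|q_T\|_1-T\|a\|_1\le\sum_j\big(16\gamma+2|e_j|+16|e_j|s_j-6\gamma\exp(s_j)\big).
\]
Taking the supremum over $s_j\in\mathbb{R}$ bounds the $j$th summand by
\[
16\gamma+16|e_j|\Big(\ln\frac{8|e_j|}{3\gamma}-\frac78\Big)\le16\Big(\gamma+|e_j|\ln\frac{2|e_j|}{\gamma}\Big).
\]
Finally, $q_T=T(b-K\bar z)$, which proves~\eqref{eq:epoch}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}
\begin{proof}
Let $e\in\mathbb{R}^S$ have entries $e_{l,m}=[\theta^*]_m-x_{l,m}(kT)$. The residual of epoch $k$ is $b=Ke+a$, where $a$ equals $\alpha a^{(p)}$ on innovation row $p$ and vanishes on the consensus rows.

Form $K'$ by keeping the columns of the agents in $\cB(n,r+T)$ and then deleting the zero rows. Let $e'$ and $a'$ be the corresponding restrictions, and set $b'=K'e'+a'$. The matrix $K'$ has at most $V(r+T)$ columns. It inherits both conclusions of Lemma~\ref{lem:lift}, as one sees by extending vectors by zero. For the analysis only, run~\eqref{eq:primal}--\eqref{eq:dual} on $(K',b')$ with $\gamma=\gamma_k$, and let $\bar z'$ be the resulting average.

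We claim that, for $1\le i\le T$, the actual and truncated runs have the same $\xi_i,z_i,w_i$ at the agents in $\cB(n,r+T-i+1)$, and the same $q_i,u_i$ on the rows that involve an agent in $\cB(n,r+T-i)$. The first statement holds for $i=1$ by initialization. Each row involves one agent or two adjacent agents. A row involving $\cB(n,r+T-i)$ thus lies entirely within $\cB(n,r+T-i+1)$, so it is not truncated, and $b'=b$ on it. By~\eqref{eq:dual}, the first statement up to $i$ implies the second for $i$. By~\eqref{eq:primal}, the second statement up to $i$ implies the first for $i+1$. This proves the claim. In particular, $\bar z'=\bar z$ at the agents in $\cB(n,r)$.

Since $\|e\|_\infty\le W\gamma_k$, the saturation in~\eqref{eq:update} does not move any entry of $\bar z$ away from the corresponding entry of $e$. Hence $E_{k+1}(n,r)\le\|v\|_1$, where $v=e'-\bar z'$. The triangle inequality and~\eqref{eq:lift} give
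\[
\|b'-K'\bar z'\|_1-\|a'\|_1=\|K'v+a'\|_1-\|a'\|_1\ge\frac{\|v\|_1}{\kappa_\alpha}-2\|a'_{\cA^c}\|_1 .
\]
By Lemma~\ref{lem:epoch} and $\|e\|_\infty\le W\gamma_k$, the left side is at most
\[
\frac{16}{T}\big(\gamma_kV(r+T)+\ln(2W)E_k(n,r+T)\big).
\]
It remains to bound the noise term. The innovation rows of $K'$ belong to agents in $\cB(n,r+T)$. Since $\|h_p\|_1\ge1$, agent $l$ holds at most $\Lambda|\cI_l|$ measurements. Therefore $\|a'_{\cA^c}\|_1\le\alpha\Lambda\nu V(r+T)\le\nu V(r+T)$, and~\eqref{eq:local} follows.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:compare}}
\begin{proof}
Write $\lambda=\lambda_{\min}(\cG_{\cN})$. For a uniformly random sign vector $v$, the mean of $\|\cH_{\cA}\tr v\|_2^2$ is $|\cA|$. Hence
\[
\sqrt{|\cA|}\le\Delta_{\cA}<\lambda\le[\cG_{\cN}]_{1,1}\le\Lambda ,
\]
which proves the first claim.

For any $v\in\mathbb{R}^M$, the unit row norms give $\lambda\|v\|_2^2\le\|\cH_{\cN}v\|_2^2\le\|v\|_2\|\cH_{\cN}v\|_1$. By duality, $\|\cH_{\cA}v\|_1\le\Delta_{\cA}\|v\|_2$. Therefore
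\begin{equation}\label{eq:relative}
\|\cH_{\cN}v\|_1-\|\cH_{\cA}v\|_1\ge\Big(1-\frac{\Delta_{\cA}}{\lambda}\Big)\|\cH_{\cN}v\|_1\ge\frac{\sigma}{\Lambda}\|\cH_{\cN}v\|_1 .
\end{equation}

We bound $\|\cH_{\cN}v\|_1$ from below by the standard argument for inverses of banded matrices~\cite{DMS}. Each $h_p$ has at most $V_0$ nonzero entries, so the absolute row sums of $\cG_{\cN}$ are at most $L=\Lambda\sqrt{V_0}$. It follows that $\|I-\cG_{\cN}/L\|_2\le1-\sigma/L$. If $[\cG_{\cN}]_{m,m'}\ne0$, then some agent is interested in both $m$ and $m'$. Any two agents interested in $m$ are within $J$ hops of each other. By induction, $(I-\cG_{\cN}/L)^kh_p$ is supported on the interest sets of the agents within $kJ$ hops of the holder of $p$, so it has at most $V(kJ)$ nonzero entries. The Neumann series then gives
\[
\|\cG_{\cN}^{-1}h_p\|_1\le Z:=\frac1L\sum_{k=0}^\infty\sqrt{V_0(kJ+1)^D}\,\Big(1-\frac\sigma L\Big)^k<\infty .
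\]
Since $v=\sum_{p\in\cN}(h_p\tr v)\,\cG_{\cN}^{-1}h_p$, we have $\|v\|_1\le Z\|\cH_{\cN}v\|_1$. With~\eqref{eq:relative}, this gives $\mu(\cA)\ge\sigma/(\Lambda Z)$. Every finite network satisfies~\eqref{eq:growth} for some constants, so $\mu(\cA)>0$ in all cases.
\end{proof}

\end{document}
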